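# A Short Proof of the Finite-Sample Guarantees for Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the finite-sample guarantee of Ryu, Shah, and Wornell for learning bounded exponential families by noise-contrastive estimation (NCE). The proof replaces the samples, one at a time, by random signs and then completes a square. It needs no restricted strong convexity, no concentration of empirical second moments, and no outside theorem on regularized M-estimators. It also removes one of the two terms in the known sample complexity, covers nonconvex objectives, and applies to the centered and conditional variants of NCE.

## 1 Introduction

An unnormalized model specifies a density only up to a constant that is usually hard to compute. NCE (Gutmann & Hyvärinen, 2012) avoids this constant by fitting the ratio of the data density to a known noise density. Ryu, Shah, and Wornell (2025), hereafter RSW, placed many estimators in this framework and established parametric rates for bounded exponential families. Their main guarantee is Theorem 4.1, on $f$-NCE. Their Theorems 4.2 and 4.3 are its analogues for two variants.

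We show that these rates follow from two properties: each sample's loss is Lipschitz in a linear form, and the *population* objective grows quadratically. The curvature of the empirical objective plays no role. The paper makes three contributions.

1. We prove the $f$-NCE guarantee from first principles (Theorem 3.1). The probabilistic part consists of a five-line inequality and the bound $\cosh z\le e^{z^2/2}$. It serves both variants without change (Theorems 3.2 and 3.3).
2. The shorter proof gives a stronger result. The accuracy-independent term in the sample complexity disappears, and every sufficiently small regularization weight is allowed, including zero.
3. We treat every strictly convex generator, every noise scaling, and every bounded parameter set. RSW state their theorem in this generality, but their proof implicitly restricts all three. Outside those restrictions the printed constants must change (Appendix C), and our theorem supplies valid ones.

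### 1.1 Related Work

The $f$-NCE family is due to Pihlaja et al. (2010) and Gutmann & Hirayama (2011), and conditional NCE to Ceylan & Gutmann (2018). The only earlier proof of the guarantees considered here that we know is that of RSW. It adapts Shah et al. (2023), who build on Vuffray et al. (2016). One concentrates the empirical gradient, separately concentrates the empirical second-moment matrices, deduces restricted strong convexity, and invokes Negahban et al. (2012).

Our argument draws on a different literature. Van de Geer (2008) combined a Lipschitz loss with population growth, using symmetrization, contraction, Bousquet's inequality, and convexity. Lecué & Rigollet (2014) and Liang et al. (2015) carried a negative quadratic term through symmetrization and contraction; see also Kanade et al. (2022). Our Lemma A.1 merges symmetrization and contraction for a single summand. Its exchange step is the one behind the contraction principle (Ledoux & Talagrand, 1991), in the form used by Meir & Zhang (2003) and Maurer (2016). Deriving tails from expectations of positive parts appears in Panchenko (2003). These ideas are not ours. We contribute their arrangement into a proof that needs no ghost sample, peeling, or concentration theorem for suprema, together with the growth bounds for NCE.

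### 1.2 Preliminaries: $f$-Noise-Contrastive Estimation

Let $\phi_\theta(x)=\exp\langle\theta,\psi(x)\rangle$ for $x\in\mathcal X$ and $\theta\in\Theta\subset\mathbb R^p$. The data density is $q_{\mathsf d}\propto\phi_{\theta^\star}$ for some $\theta^\star\in\Theta$, and $q_{\mathsf n}$ is a positive noise density on $\mathcal X$. We write $\mathbb E_{\mathsf d}$ and $\mathbb E_{\mathsf n}$ for the two expectations.

Fix $\nu>0$ and a strictly convex $f\in C^3(0,\infty)$. (The constants of RSW also involve $f'''$.) We work with the logarithm of the density ratio, $u_\theta(x)=\log\frac{\phi_\theta(x)}{\nu q_{\mathsf n}(x)}$, and the two scalar losses
$$
\ell_{\mathsf d}(u)=-f'(e^u),\qquad \ell_{\mathsf n}(u)=e^uf'(e^u)-f(e^u).
$$
They satisfy
$$
\ell_{\mathsf d}'(u)=-e^uf''(e^u)\le0,\qquad \ell_{\mathsf n}'(u)=-e^u\ell_{\mathsf d}'(u).\tag{1}
$$
Given independent samples $x_i\sim q_{\mathsf d}$ and $x_j'\sim q_{\mathsf n}$, the $f$-NCE objective is
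$$
\hat{\mathcal L}^{\mathsf{nce}}(\theta)=\frac1{\nu n_{\mathsf d}}\sum_{i=1}^{n_{\mathsf d}}\ell_{\mathsf d}(u_\theta(x_i))+\frac1{n_{\mathsf n}}\sum_{j=1}^{n_{\mathsf n}}\ell_{\mathsf n}(u_\theta(x_j')).\tag{2}
$$
The original generator $f_{\log}$ has $\ell_{\mathsf d}(-u)=\ell_{\mathsf n}(u)=\log(1+e^u)$. The power generator $f_\alpha$, with $f_\alpha''(\rho)=\rho^{\alpha-2}$, has $\ell_{\mathsf d}'(u)=-e^{(\alpha-1)u}$ and $\ell_{\mathsf n}'(u)=e^{\alpha u}$.

## 2 Two Variants of NCE

Both variants are invariant under rescaling $\phi_\theta$, so neither needs a normalizing parameter.

### 2.1 $\alpha$-Centered NCE

For $\alpha\ne0$ let $Z_\alpha(\theta)=\mathbb E_{\mathsf n}[(\phi_\theta/q_{\mathsf n})^\alpha]^{1/\alpha}$, and let $Z_0(\theta)=\exp\mathbb E_{\mathsf n}\log(\phi_\theta/q_{\mathsf n})$. We assume that $Z_\alpha$ is positive and finite. With $f=f_\alpha$, the $\alpha$-CentNCE objective is
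$$
\hat{\mathcal L}^{\mathsf{cent}}(\theta)=\frac1{n_{\mathsf d}}\sum_i\ell_{\mathsf d}(\tilde u_\theta(x_i)),\qquad \tilde u_\theta=\log\frac{\phi_\theta}{Z_\alpha(\theta)q_{\mathsf n}}.
$$
The case $\alpha=1$ is maximum likelihood.

### 2.2 $f$-Conditional NCE

Let $\pi(y|x)=\pi(x|y)$ be a symmetric channel on $\mathcal X$, and draw independent pairs $(x_i,y_i)$ from $P(x,y)=q_{\mathsf d}(x)\pi(y|x)$. With $u_\theta(x,y)=\langle\theta,\psi(x)-\psi(y)\rangle$, the $f$-CondNCE objective is
$$
\hat{\mathcal L}^{\mathsf{cond}}(\theta)=\frac1{n_{\mathsf d}}\sum_i\bigl[\ell_{\mathsf d}(u_\theta(x_i,y_i))+\ell_{\mathsf n}(u_\theta(y_i,x_i))\bigr].
$$

## 3 Finite-Sample Analysis

Fix a norm $\mathcal R$ on $\mathbb R^p$, an accuracy $\Delta>0$, and $\delta\in(0,1)$. In each theorem, $\hat\theta$ denotes any minimizer over $\Theta$ of the relevant objective plus $\eta\mathcal R(\theta)$, where $\eta\ge0$. We keep the two assumptions of RSW.

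**Assumption 3.1** (Bounded statistics). $\|\psi(x)\|_\infty\le\psi_{\max}$ for all $x\in\mathcal X$.

**Assumption 3.2** (Bounded parameters). $\Theta$ is bounded.

Each theorem specifies an interval $J$ containing the log density ratios. For $\mathsf r\in\{\mathsf d,\mathsf n\}$, put
$$
B_{\mathsf r}=\sup_J|\ell_{\mathsf r}'|,\qquad b_{\mathsf r}=\inf_J|\ell_{\mathsf r}''|.
$$
When $J$ has endpoints $\log\rho_{\min}$ and $\log\rho_{\max}$, these are the constants $B^{(1)}$ and $b^{(2)}$ of RSW. We assume $B_{\mathsf r}<\infty$ wherever it appears.

We speak of the *convex case* when $\ell_{\mathsf d}$ and $\ell_{\mathsf n}$ are convex on $J$. This includes $f_{\log}$ and $f_\alpha$ for $\alpha\in[0,1]$. Set $M=1$ in the convex case. Otherwise let $M$ be the least number $M\ge8$ such that $|\ell_{\mathsf r}''|\le\frac M8|\ell_{\mathsf r}'|$ on $J$ for both $\mathsf r$. For instance, $M=8\max\{|\alpha|,|1-\alpha|\}$ for $f_\alpha$ with $\alpha\notin[0,1]$.

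The geometry enters through
$$
\gamma=\sup_{\theta\in\Theta\setminus\{\theta^\star\}}\frac{\|\theta-\theta^\star\|_1}{\|\theta-\theta^\star\|_2}\le\sqrt p,\qquad
\gamma_{\mathcal R}=\sup_{\theta\in\Theta\setminus\{\theta^\star\}}\frac{\mathcal R(\theta-\theta^\star)}{\|\theta-\theta^\star\|_2}.
$$

**Theorem 3.1** ($f$-NCE). *Suppose $q_{\mathsf d}=\phi_{\theta^\star}$, and let $J$ contain every $u_\theta(x)$. Put $\lambda_{\mathsf r}=\lambda_{\min}(\mathbb E_{\mathsf r}[\psi\psi^\intercal])$ and $(\nu_{\mathsf d},\nu_{\mathsf n})=(\nu,1)$, and assume*
$$
K=\nu^{-1}b_{\mathsf d}\lambda_{\mathsf d}+b_{\mathsf n}\lambda_{\mathsf n}>0.
$$
*If $\eta\le K\Delta/(6M\gamma_{\mathcal R})$ and, for both $\mathsf r\in\{\mathsf d,\mathsf n\}$,*
$$
n_{\mathsf r}\ge\frac{576\,M^2(B_{\mathsf r}/\nu_{\mathsf r})^2\gamma^2\psi_{\max}^2}{\Delta^2K^2}\log\frac{2p}\delta,\tag{3}
$$
*then $\|\hat\theta-\theta^\star\|_2\le\Delta$ with probability at least $1-\delta$.*

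As in the proof of RSW, the equality $q_{\mathsf d}=\phi_{\theta^\star}$ means that any normalizing parameter is counted as a coordinate of $\theta$. Letting it range over all of $\mathbb R$ would give $J=\mathbb R$ and $K=0$, and neither their bound nor ours would assert anything.

**Remark 3.1** (Comparison with Theorem 4.1 of RSW). Their theorem gives the same conclusion, for some $\eta>0$, when
$$
n_{\mathsf r}=\Omega\Bigl(\max\Bigl\{\frac{B_{\mathsf r}^2\gamma_{\mathcal R;2}^2\gamma_{\mathcal R^*;\infty}^2\psi_{\max}^2}{\Delta^2K^2},\ \frac{\gamma_{1;2}^4\psi_{\max}^4}{\lambda_{\mathsf r}^2}\Bigr\}\log\frac{p^2}\delta\Bigr).\tag{4}
$$
Here $\gamma_{\mathcal R;2}$ and $\gamma_{1;2}$ are the suprema of $\mathcal R(\theta)/\|\theta\|_2$ and $\|\theta\|_1/\|\theta\|_2$ over $\Theta\setminus\{0\}$, and $\gamma_{\mathcal R^*;\infty}=\sup_{a\ne0}\mathcal R^*(a)/\|a\|_\infty$ for the dual norm $\mathcal R^*$. Their proof makes three tacit restrictions:

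- It uses $\ell_{\mathsf r}''\ge b_{\mathsf r}$. This is the convex case, so $M=1$.
- It drops the factor $1/\nu$ when bounding the gradient, which is valid for $\nu\ge1$.
- It treats $\Theta$ as a centered ball of $\mathcal R$, so that $\gamma_{\mathcal R}\le\gamma_{\mathcal R;2}$.

Since $\|v\|_1=\langle\operatorname{sgn}v,v\rangle\le\gamma_{\mathcal R^*;\infty}\mathcal R(v)$, we always have $\gamma\le\gamma_{\mathcal R^*;\infty}\gamma_{\mathcal R}$. In their setting, therefore, *the first term of (4) alone implies (3)*. This holds even with the explicit constants in their proof, which are $1152$ and $\log(4p/\delta)$. If any one restriction is removed, (4) with an absolute constant is false. Appendix C proves this and shows that the order of the factors $M^2$ and $\nu^{-2}$ in (3) cannot be improved.

**Remark 3.2** (No generator is lost). $M$ is finite whenever (4) is. Indeed, some $b_{\mathsf r}$ is then positive, so $J$ has length at most $B_{\mathsf r}/b_{\mathsf r}$. Also $f''(e^u)>0$ on the closure of $J$, because a zero of $f''\ge0$ is a zero of $f'''$ and would force $b_{\mathsf d}=b_{\mathsf n}=0$. Compactness gives the claim.

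**Theorem 3.2** ($\alpha$-CentNCE). *Let $J$ contain every $\tilde u_\theta(x)$, and let $\mu$ be the probability density $q_{\mathsf n}e^{\alpha\tilde u_{\theta^\star}}$. With $\bar\psi=\psi-\mathbb E_\mu\psi$, put*
$$
\lambda_{\mathsf d}^{\mathsf{cent}}=\lambda_{\min}(\mathbb E_{\mathsf d}[\bar\psi\bar\psi^\intercal]),\qquad
\lambda_{\mathsf n}^{\mathsf{cent}}=\lambda_{\min}(\mathbb E_\mu[\bar\psi\bar\psi^\intercal]).
$$
*Write $\omega=\inf_{u\in J}e^{(\alpha-1)u}$, $\bar\alpha=\max\{|\alpha|,|1-\alpha|\}$, and $|J|$ for the length of $J$. Let $\kappa>0$ be either of*
$$
\kappa_1=\frac{b_{\mathsf d}\{(1-\alpha)\lambda_{\mathsf d}^{\mathsf{cent}}+\alpha\lambda_{\mathsf n}^{\mathsf{cent}}\}}{30}\quad(\alpha\in[0,1]),\qquad
\kappa_2=\frac{\omega\max\{\lambda_{\mathsf d}^{\mathsf{cent}},\lambda_{\mathsf n}^{\mathsf{cent}}\}}{24(1+\bar\alpha|J|)^2}\quad(\alpha\in\mathbb R).
$$
*Then $\|\hat\theta-\theta^\star\|_2\le\Delta$ with probability at least $1-\delta$ whenever $\eta\le\kappa\Delta/\gamma_{\mathcal R}$ and*
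$$
n_{\mathsf d}\ge\frac{32B_{\mathsf d}^2\gamma^2\psi_{\max}^2}{\Delta^2\kappa^2}\log\frac{2(p+1)}\delta.
$$

**Remark 3.3** (Range of $\alpha$). For $\alpha\in[0,1]$ and a ball $\Theta$, the choice $\kappa_1$ yields Theorem 4.2 of RSW without its second term. At $\alpha=1$ that statement is vacuous, since $b_{\mathsf d}=0$; Remark B.1 recovers the bound for maximum likelihood given in their appendix.

For $\alpha\notin[0,1]$ their proof does not apply, and the printed bound is false with a constant independent of $\alpha$ (Appendix C). The choice $\kappa_2$ recovers it up to a factor $O(\bar\alpha^4(1+\bar\alpha|J|)^4)$. We do not know whether the dependence on $|J|$ is needed.

**Theorem 3.3** ($f$-CondNCE). *Let $J$ contain $u_\theta(x,y)$ whenever $\theta\in\Theta$ and $P(x,y)>0$. Assume*
$$
K^{\mathsf{cond}}=(b_{\mathsf d}+b_{\mathsf n})\,\lambda_{\min}\bigl(\mathbb E_P[(\psi(x)-\psi(y))(\psi(x)-\psi(y))^\intercal]\bigr)>0.
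$$
*Then $\|\hat\theta-\theta^\star\|_2\le\Delta$ with probability at least $1-\delta$ whenever $\eta\le K^{\mathsf{cond}}\Delta/(6M\gamma_{\mathcal R})$ and*
$$
n_{\mathsf d}\ge\frac{1152\,M^2(B_{\mathsf d}+B_{\mathsf n})^2\gamma^2\psi_{\max}^2}{\Delta^2(K^{\mathsf{cond}})^2}\log\frac{2p}\delta.
$$

The interval used in Theorem 4.3 of RSW is an admissible $J$, so the comparison in Remark 3.1 applies here too.

**Proof Sketch.** All three results are instances of the following statement, in which $h_i$ is the contribution of the $i$-th sample to $\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta^\star)$.

**Theorem 3.4** (Lipschitz losses with quadratic growth). *Let $\kappa,\Gamma>0$, and let $v:\Theta\to\mathbb R^m$ be continuous with $\|v(\theta)\|_1\le\Gamma\|\theta-\theta^\star\|_2$. Let $(h_i,a_i)_{i\le N}$ be independent pairs, each consisting of a random function on $\Theta$ with $h_i(\theta^\star)=0$ and a random vector with $\|a_i\|_\infty\le\sigma_i$, where $\sigma_i$ is a constant. Suppose that, for all $\theta,\theta'\in\Theta$,*

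1. $|h_i(\theta)-h_i(\theta')|\le|\langle a_i,v(\theta)-v(\theta')\rangle|$;
2. $\sum_i\mathbb Eh_i(\theta)\ge3\kappa\|\theta-\theta^\star\|_2^2$.

*Suppose also that*
$$
8\Gamma^2\Bigl(\sum_i\sigma_i^2\Bigr)\log\frac{2m}\delta\le\kappa^2\Delta^2,\qquad 0\le\eta\le\frac{\kappa\Delta}{\gamma_{\mathcal R}}.\tag{5}
$$
*Then, with probability at least $1-\delta$, every $\theta\in\Theta$ with $\sum_ih_i(\theta)+\eta\mathcal R(\theta)\le\eta\mathcal R(\theta^\star)$ satisfies $\|\theta-\theta^\star\|_2\le\Delta$.*

To prove it, we maximize $\sum_i(\mathbb Eh_i-h_i)-\kappa\|\theta-\theta^\star\|_2^2$ over the far parameters together with the single point $\theta^\star$. Including $\theta^\star$ makes the supremum nonnegative, so Markov's inequality applies. Replacing each summand by a signed linear form can only increase the expectation. Because the other near parameters were left out, the new supremum is zero except on an exponentially rare event. The complete proof of Theorem 3.1 consists of Appendices A, B.1, and B.2.

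## 4 Discussion and Conclusion

**What the Proof Avoids.** The appeal to Negahban et al. (2012) in the earlier proof could be replaced by a direct calculation. That would still leave, for each estimator, two concentration arguments and a lower bound on the empirical Hessian. The Hessian step is the source of both the second term in (4) and the restriction to convex losses. Here it is absent, and all differentiation takes place in one real variable.

**Optimization.** Theorem 3.4 applies to every parameter whose penalized objective is no larger than that of $\theta^\star$, so exact minimization is unnecessary. It does not say how to find such a point when the objective is nonconvex.

**Conclusion.** To obtain a finite-sample guarantee for another NCE-type objective, it suffices to verify the two conditions of Theorem 3.4. The resulting constants still depend on worst-case density ratios, as do those of RSW.

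## Appendix A Basic Properties

### A.1 Replacing One Sample by a Sign

In our application all functions are bounded and continuous in $\theta$. Suprema may therefore be taken over a countable dense set, and no question of measurability or integrability arises.

**Lemma A.1.** *Let $A$ be a bounded function on a countable set $T$. Let $h,g$ be uniformly bounded random functions on $T$ with $|h(\theta)-h(\theta')|\le|g(\theta)-g(\theta')|$ for all $\theta,\theta'$. If $\varepsilon$ is a uniform sign independent of $g$, then*
$$
\mathbb E\sup_T\{A+\mathbb Eh-h\}\le\mathbb E\sup_T\{A+2\varepsilon g\}.
$$

*Proof.* Splitting $A$ in half gives
$$
\begin{aligned}
\mathbb E\sup\{A+\mathbb Eh-h\}
&\le\sup\{\tfrac12A+\mathbb Eh\}+\mathbb E\sup\{\tfrac12A-h\}\\
&\le\mathbb E\sup_{\theta,\theta'}\{\tfrac12A(\theta)+\tfrac12A(\theta')+h(\theta)-h(\theta')\}\\
&\le\mathbb E\sup_{\theta,\theta'}\{\tfrac12A(\theta)+\tfrac12A(\theta')+g(\theta)-g(\theta')\}\\
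&=\tfrac12\mathbb E\sup\{A+2g\}+\tfrac12\mathbb E\sup\{A-2g\}\\
&=\mathbb E\sup\{A+2\varepsilon g\}.
\end{aligned}
$$
The second line uses $\sup\mathbb E\le\mathbb E\sup$. In the third, the hypothesis gives $|g(\theta)-g(\theta')|$, and the absolute value can be dropped because $\theta$ and $\theta'$ may be exchanged. ∎

### A.2 Growth of the Bregman Divergence

The quantity below is the Bregman divergence of $f$ between $e^s$ and $e^u$.

**Lemma A.2.** *For $s,u\in J$,*
$$
D(s,u):=e^s[\ell_{\mathsf d}(u)-\ell_{\mathsf d}(s)]+\ell_{\mathsf n}(u)-\ell_{\mathsf n}(s)\ \ge\ \frac{e^sb_{\mathsf d}+b_{\mathsf n}}{2M}(u-s)^2.
$$

*Proof in the convex case.* By (1), $D(s,\cdot)$ and its derivative vanish at $s$. Its second derivative is at least $e^sb_{\mathsf d}+b_{\mathsf n}$ on $J$. ∎

The remaining case is needed only for generators that the proof of RSW does not cover.

*Proof in the nonconvex case.* By (1),
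$$
\partial_wD(s,w)=e^s(e^{w-s}-1)|\ell_{\mathsf d}'(w)|=(1-e^{s-w})|\ell_{\mathsf n}'(w)|,
$$
which has the sign of $w-s$. Take $w$ between $s$ and $(s+u)/2$, and put $t=|w-s|$, so that $w\pm t\in J$. Both factors in parentheses have modulus at least $1-e^{-t}\ge t/(1+t)$.

The definition of $M$ gives $|\ell_{\mathsf r}'|\ge8b_{\mathsf r}/M$ on $J$. If $b_{\mathsf r}>0$, then $|\ell_{\mathsf r}'|$ is monotone with slope of modulus at least $b_{\mathsf r}$. Comparing $w$ with one of $w\pm t$ and using $M\ge8$, we get
$$
|\ell_{\mathsf r}'(w)|\ge\frac{8b_{\mathsf r}}M+b_{\mathsf r}t\ge\frac{8b_{\mathsf r}}M(1+t).
$$
This is also true if $b_{\mathsf r}=0$. Hence $|\partial_wD(s,w)|\ge\frac{8t}M\max\{e^sb_{\mathsf d},b_{\mathsf n}\}\ge\frac{4t}M(e^sb_{\mathsf d}+b_{\mathsf n})$. Integrate over $0\le t\le|u-s|/2$. ∎

## Appendix B Finite-Sample Guarantees

Throughout, $\tau=\tau(\theta)=\|\theta-\theta^\star\|_2$.

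### B.1 Proof of Theorem 3.4

Let $T=\{\theta^\star\}\cup\{\theta\in\Theta:\tau>\Delta\}$ and
$$
W=\sup_T\Bigl\{\sum_i(\mathbb Eh_i-h_i)-\kappa\tau^2\Bigr\}.
$$
Since $\theta^\star\in T$, we have $W\ge0$. If the conclusion fails, some $\theta$ with $\tau>\Delta$ satisfies
$$
\sum_ih_i(\theta)\le\eta\mathcal R(\theta-\theta^\star)\le\kappa\Delta\tau\le\kappa\tau^2,
$$
and condition 2 then gives $W\ge\kappa\Delta^2$.

Let $\varepsilon_i$ be uniform signs, independent of each other and of the sample, and put $S=\sum_i\varepsilon_ia_i$. For $i=1,\dots,N$ in turn, condition on all variables with index other than $i$ and apply Lemma A.1 with $h=h_i$ and $g=\langle a_i,v\rangle$. This yields
$$
\kappa\Delta^2\,\mathbb P(\text{failure})\le\mathbb EW\le\mathbb E\sup_T\{2\langle S,v\rangle-\kappa\tau^2\}.
$$

Put $Y=2\Gamma\|S\|_\infty/(\kappa\Delta)$ and $t=2\log(2m/\delta)>1$. The last expression in braces is at most $\kappa\tau(\Delta Y-\tau)$. If $Y\le1$, this is nonpositive on $T$. If $Y>1$, it is at most $\kappa\Delta^2Y^2/4\le\kappa\Delta^2e^{Y-1}$. In both cases it is at most $\kappa\Delta^2e^{t(Y-1)}$.

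Finally, $\cosh z\le e^{z^2/2}$ gives $\mathbb Ee^{cS_j}\le\exp(\frac12c^2\sum_i\sigma_i^2)$ for every coordinate $j$ and real $c$. Summing over the $2m$ signed coordinates and using (5),
$$
\mathbb P(\text{failure})\le\mathbb Ee^{t(Y-1)}\le2m\exp\Bigl(-t+\frac{2t^2\Gamma^2\sum_i\sigma_i^2}{\kappa^2\Delta^2}\Bigr)\le2me^{-t/2}=\delta.\qquad∎
$$

### B.2 $f$-NCE

*Proof of Theorem 3.1.* Take $v(\theta)=\theta-\theta^\star$ and $\Gamma=\gamma$. Let the $h_i$ be the $n_{\mathsf d}+n_{\mathsf n}$ weighted summands of (2), each minus its value at $\theta^\star$. By the mean value theorem, a sample $x$ of type $\mathsf r$ satisfies condition 1 with $a_i=B_{\mathsf r}\psi(x)/(\nu_{\mathsf r}n_{\mathsf r})$. We may therefore take
$$
\sum_i\sigma_i^2=\psi_{\max}^2\sum_{\mathsf r}\frac{(B_{\mathsf r}/\nu_{\mathsf r})^2}{n_{\mathsf r}}.
$$
Since $q_{\mathsf d}=\nu e^{u_{\theta^\star}}q_{\mathsf n}$ and $u_\theta-u_{\theta^\star}=\langle v,\psi\rangle$, Lemma A.2 gives
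$$
\sum_i\mathbb Eh_i(\theta)=\mathbb E_{\mathsf n}D(u_{\theta^\star},u_\theta)\ge\frac{\nu^{-1}b_{\mathsf d}\mathbb E_{\mathsf d}\langle v,\psi\rangle^2+b_{\mathsf n}\mathbb E_{\mathsf n}\langle v,\psi\rangle^2}{2M}\ge\frac{K\tau^2}{2M}.\tag{6}
$$
Thus condition 2 holds with $\kappa=K/(6M)$. The hypotheses on $n_{\mathsf r}$ and $\eta$ give (5), and Theorem 3.4 applies. ∎

### B.3 $\alpha$-CentNCE

*Proof of Theorem 3.2.* Again let $h_i$ be the $i$-th weighted summand minus its value at $\theta^\star$. We treat the normalizer as one more coordinate:
$$
v(\theta)=\Bigl(\theta-\theta^\star,\ \frac1{\psi_{\max}}\log\frac{Z_\alpha(\theta)}{Z_\alpha(\theta^\star)}\Bigr),\qquad a_i=\frac{B_{\mathsf d}}{n_{\mathsf d}}\bigl(\psi(x_i),-\psi_{\max}\bigr).
$$
Power means are monotone and homogeneous, so $|\log Z_\alpha(\theta)-\log Z_\alpha(\theta')|\le\psi_{\max}\|\theta-\theta'\|_1$. Condition 1 therefore holds with $m=p+1$, $\Gamma=2\gamma$, and $\sum_i\sigma_i^2=B_{\mathsf d}^2\psi_{\max}^2/n_{\mathsf d}$, and the hypotheses give (5). It remains to show that $G:=\sum_i\mathbb Eh_i(\theta)\ge3\kappa\tau^2$.

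Write $s=\tilde u_{\theta^\star}$ and $y=\tilde u_\theta-s$. Since $q_{\mathsf d}\propto e^sq_{\mathsf n}$, we have $e^{(\alpha-1)s}q_{\mathsf d}=C\mu$, where $C=\mathbb E_{\mathsf d}e^{(\alpha-1)s}\ge\omega$. Hence $G=-C\,\mathbb E_\mu\int_0^ye^{(\alpha-1)t}\,dt$. The definition of $Z_\alpha$ gives $\mathbb E_\mu\int_0^ye^{\alpha t}\,dt=0$, including when $\alpha=0$. Consequently,
$$
G=C\,\mathbb E_\mu H(y)=\mathbb E_{\mathsf d}[e^{(\alpha-1)s}H(y)],\qquad H(y)=\int_0^y(e^{\alpha t}-e^{(\alpha-1)t})\,dt.\tag{7}
$$
Moreover, $y-\mathbb E_\mu y=\langle\theta-\theta^\star,\bar\psi\rangle$, so
$$
\lambda_{\mathsf n}^{\mathsf{cent}}\tau^2\le\mathbb E_\mu y^2,\qquad\lambda_{\mathsf d}^{\mathsf{cent}}\tau^2\le2\mathbb E_{\mathsf d}y^2+2(\mathbb E_\mu y)^2.\tag{8}
$$

*The constant $\kappa_1$.* Let $\alpha\in[0,1]$, so that $b_{\mathsf d}=(1-\alpha)\omega$. We have $H(0)=H'(0)=0$ and $H''(t)=\alpha e^{\alpha t}+(1-\alpha)e^{(\alpha-1)t}$. Three bounds follow from (7).

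- For $t$ between $0$ and $y$, we have $s+t\in J$ and so $e^{(\alpha-1)s}H''(t)\ge b_{\mathsf d}$. Thus $2G\ge b_{\mathsf d}\mathbb E_{\mathsf d}y^2$.
- Everywhere $H''\ge\min\{\alpha,1-\alpha\}\ge\alpha(1-\alpha)$. Thus $2G\ge\alpha b_{\mathsf d}\mathbb E_\mu y^2$.
- We have $\mathbb E_\mu y\le\mathbb E_\mu\int_0^ye^{\alpha t}dt=0$, and $H''\ge1-\alpha$ on $(-\infty,0]$. Jensen's inequality gives $2G\ge2CH(\mathbb E_\mu y)\ge b_{\mathsf d}(\mathbb E_\mu y)^2$.

By (8), $b_{\mathsf d}(\lambda_{\mathsf d}^{\mathsf{cent}}+\alpha\lambda_{\mathsf n}^{\mathsf{cent}})\tau^2\le10G$. Hence $G\ge3\kappa_1\tau^2$.

*The constant $\kappa_2$.* For any $\alpha$, the integrand defining $H$ has the sign of $t$ and modulus at least $|t|e^{-\bar\alpha|t|}$. With $z=\bar\alpha|y|\le\bar\alpha|J|$, the inequality $e^z\ge1+z+z^2/2$ gives
$$
H(y)\ge\frac{1-(1+z)e^{-z}}{\bar\alpha^2}\ge\frac{y^2}{2(1+z)^2}.
$$
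By (7), both $\mathbb E_{\mathsf d}y^2$ and $\mathbb E_\mu y^2$ are at most $2(1+\bar\alpha|J|)^2G/\omega$. Now (8) gives $G\ge3\kappa_2\tau^2$. ∎

**Remark B.1** (Maximum likelihood). For $\alpha=1$, the usual convexity argument (see van de Geer, 2008) removes $|J|$. Here $B_{\mathsf d}=C=1$, $H''(t)=e^t$, and both eigenvalues equal $\lambda=\lambda_{\min}(\operatorname{Cov}_{\mathsf d}\psi)$.

Put $\Delta_0=\min\{\Delta,(\gamma\psi_{\max})^{-1}\}$. Let $\Theta_0$ consist of $\theta^\star$ and the points $\theta^\star+\Delta_0(\theta-\theta^\star)/\tau(\theta)$ for $\theta\in\Theta\setminus\{\theta^\star\}$. On $\Theta_0$ we have $|y|\le2$, so $G\ge e^{-2}\lambda\tau^2/2$. Apply Theorem 3.4 on $\Theta_0$ with $\kappa=\lambda/(6e^2)$ and accuracy $\Delta_0/2$.

On the resulting event, the penalized objective exceeds its value at $\theta^\star$ throughout $\Theta_0\setminus\{\theta^\star\}$. By convexity, it does so at every $\theta\in\Theta$ with $\tau\ge\Delta_0$. The required sample size is
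$$
O\Bigl(\max\Bigl\{\frac{\gamma^2\psi_{\max}^2}{\Delta^2\lambda^2},\frac{\gamma^4\psi_{\max}^4}{\lambda^2}\Bigr\}\log\frac{2(p+1)}\delta\Bigr),
$$
which recovers the bound for $\alpha=1$ in Appendix D.2 of RSW.

### B.4 $f$-CondNCE

*Proof of Theorem 3.3.* Define $h_i$ as before, and take $v(\theta)=\theta-\theta^\star$ and $\Gamma=\gamma$. The set $\{P>0\}$ is symmetric, so condition 1 holds with
$$
a_i=\frac{B_{\mathsf d}+B_{\mathsf n}}{n_{\mathsf d}}(\psi(x_i)-\psi(y_i)),\qquad\sum_i\sigma_i^2=\frac{4(B_{\mathsf d}+B_{\mathsf n})^2\psi_{\max}^2}{n_{\mathsf d}}.
$$
Let $Q(x,y)=P(y,x)$. Then $P=e^{u_{\theta^\star}}Q$, and the population objective is $\mathbb E_P\ell_{\mathsf d}(u_\theta)+\mathbb E_Q\ell_{\mathsf n}(u_\theta)$. The statistic $\psi(x)-\psi(y)$ has the same second moments under $P$ and $Q$. The calculation (6), with $\nu=1$, gives condition 2 with $\kappa=K^{\mathsf{cond}}/(6M)$. The hypotheses give (5), and Theorem 3.4 applies. ∎

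## Appendix C Necessity of the Modified Constants

This appendix justifies Remarks 3.1 and 3.3 and is not used in the proofs above. It relies on the testing arguments of Le Cam and Assouad and on Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009). Two random signs with means $\pm\tanh t$ have divergence $2t\tanh t\le2t^2$. Their $n$-fold product laws are therefore within total variation $t\sqrt n$. We take $\delta=1/4$ throughout.

### C.1 The Factors $M^2$ and $\nu^{-2}$

Let $\mathcal X=[-\frac12,\frac12]$, $q_{\mathsf n}=1$, $\psi(x)=(\operatorname{sgn}x,1)$, and $\mathcal R=\|\cdot\|_2$. For $0<t<1/2$, let $\Theta$ be the centered ball of radius $2t$, and put $\Delta=t/2$. The parameters $\theta^\pm=(\pm t,-\log\cosh t)\in\Theta$ define normalized densities. For either one, $\lambda_{\mathsf n}=1$ and $\lambda_{\mathsf d}\ge1/2$. All geometric constants are at most $\sqrt2$, and $|\langle\theta,\psi\rangle|\le3t$ on $\Theta$.

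By reflection symmetry, a weight $\eta$ that achieves the guarantee under $\theta^+$ also achieves it under $\theta^-$. The estimator then distinguishes the two laws with both error probabilities at most $1/4$. This forces $t\sqrt{n_{\mathsf d}}\ge1/2$, whatever $n_{\mathsf n}$ is. Now let $t\to0$ in the following two settings.

- Take $\nu=1$ and $f=f_\alpha$ with $\alpha=1/t$. Then $B_{\mathsf r}\le e^3$, $K\ge e^{-3}/t$, and $M=8/t$. Condition (4) asks for $O(1)$ data samples, whereas $M^2/256$ are necessary.
- Take $\nu=t$ and $f=f_1$. Then $B_{\mathsf d}=1$ and $K\ge e^{-3t}/t$. Condition (4) asks for $O(1)$ data samples, whereas $1/(4\nu^2)$ are necessary.

For $\alpha$-CentNCE, use $\psi(x)=\operatorname{sgn}x$, $\Theta=[-2t,2t]$, $\theta^\pm=\pm t$, and $\alpha=1/t$. Then $|\tilde u_\theta|\le4t$, $B_{\mathsf d}\le e^4$, and $b_{\mathsf d}\ge(\alpha-1)e^{-4}$. Also $\lambda_{\mathsf n}^{\mathsf{cent}}=1-\tanh^21$ and $\lambda_{\mathsf d}^{\mathsf{cent}}\to1+\tanh^21$, so $|(1-\alpha)\lambda_{\mathsf d}^{\mathsf{cent}}+\alpha\lambda_{\mathsf n}^{\mathsf{cent}}|\to\infty$. Theorem 4.2 of RSW again asks for $O(1)$ samples, whereas $\alpha^2/4$ are necessary.

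### C.2 The Geometry of $\Theta-\theta^\star$

Let $\mathcal X\subset\mathbb R^k$ be a centered cube of volume $1/e$, with $q_{\mathsf n}$ uniform. Take $\psi(x)=(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_k,1)$, $f=f_{\log}$, $\nu=1$, and $\mathcal R=\|\cdot\|_1$. With $t=1/k$, put
$$
\Theta=\{(ts,\ 1-k\log\cosh t):s\in\{\pm1\}^k\},\qquad\Delta^2=kt^2/4.
$$
Every $\phi_\theta$ is normalized, and the density ratios lie in $[e^{-3/2},e]$. Hence $\lambda_{\mathsf n}=1$ and $\lambda_{\mathsf d}\ge e^{-3/2}$. Also $\gamma_{\mathcal R;2}=\gamma_{1;2}\le3$ and $\gamma_{\mathcal R^*;\infty}=1$. Condition (4) thus asks for $O(k\log k)$ samples.

The penalty is constant on $\Theta$, so the estimator does not depend on $\eta$. Error at most $\Delta$ means that at most $k/16$ signs are wrong. The guarantee would therefore bound the expected number of wrong signs by $5k/16$ for every $s$. Averaging over $s$ and applying the total variation bound to each coordinate shows that this expectation is at least $\frac k2(1-t\sqrt{n_{\mathsf d}})$. Hence $n_{\mathsf d}\ge9k^2/64$ is necessary, which contradicts (4) for large $k$.
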